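# Limits of scheduling policy design in wrapped state models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glaubius et al. (2009) model processor sharing among non-preemptive threads as a Markov decision process with discount factor γ, and solve it by expanding state policy iteration (ESPI). They argue that ESPI terminates and suggest that its local optima are global. We prove three limits on this approach. First, wrapped state models encode the closest vector problem for lattices. With binary input that includes γ, approximating the optimal cost for *n* threads within $n^\kappa$ is therefore NP-hard for every $\kappa<1/200$. Second, we strengthen ESPI with memory, exact optimisation and *d*-step lookahead. With the greedy default policy and $H=1/(1-\gamma)\ge30d$, it can still lose a factor $H/(10d)$ on $5d+1$ threads, which is tight up to a constant for each fixed *d*. Third, for $\gamma\ge3/5$, the original algorithm with the greedy default cycles forever on three deterministic threads.

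**Keywords:** hardness of approximation; lattices; policy iteration; scheduling.

## 1 Introduction

A scheduler that cannot preempt its threads cannot keep each of them exactly at its target share. Glaubius et al. (2009) treat the resulting deviation as the cost in a Markov decision process (MDP). They wrap the state space by identifying states with equal deviations. Their algorithm, ESPI, improves a policy on the states that it reaches and follows a default policy elsewhere.

### 1.1 Limitations of existing results

Their discussion leaves two questions open. Termination is argued only informally, and a terminal policy is shown only to be locally optimal. They observe that a local optimum could be poor if cheap states lay behind expensive ones, but they expect the structure of the scheduling problem to exclude this. The expectation is natural, since the cost is a norm and the actions are commuting translations.

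### 1.2 Solution approach

We show that such barriers exist, and that estimating what lies behind them is as hard as a lattice problem. Cost is charged per decision, so a thread with very short runs lets the scheduler wait almost in place. If that thread occasionally overruns, the scheduler should repair the damage with the other threads and then resume waiting. The repair may pass through expensive states, and its best endpoint is a closest lattice vector.

Section 2 reviews related work and Section 3 gives the model. In Section 4, we reduce the closest vector problem to approximating the optimal cost, with only a constant loss in the approximation factor. In Section 5, we bound the quality of ESPI with lookahead from above and below. Section 6 gives the non-terminating example and discusses the scope of the results. Section 7 concludes.

## 2 Related work

### 2.1 Scheduling and planning techniques

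For unit run-times, Tijdeman (1980) keeps every thread within one quantum of its share. For the stochastic model studied here, Glaubius et al. (2010) bound the number of samples needed to learn a good policy. We know of no published hardness result for this model, and no published approximation ratio for ESPI.

Optimising over a growing envelope of states is due to Dean et al. (1995). LAO* obtains global optimality by valuing unexplored states optimistically (Hansen and Zilberstein, 2001), whereas ESPI values them by a default policy. Multi-step improvement is studied by Efroni et al. (2018). Poor local optima are easy to plant in a general MDP. Here we may choose only the run-times and shares.

### 2.2 Hardness techniques

Moseley et al. (2026) and Hwang (2026) prove #P-hardness of computing the exact optimal cost in a different stochastic problem, total completion time on parallel machines. Our bound also concerns the optimal cost, but it excludes polynomial approximation factors.

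Lagarias (1985) used Chinese remaindering to prove simultaneous Diophantine approximation hard, and Martin (2020) gives gap-preserving reductions to it from lattice problems. Lemma 1 below is a weighted variant of these ideas. The closest application to scheduling is by Eisenbrand and Rothvoß (2008), who use Diophantine approximation to prove that fixed-priority response times are hard to compute.

The closest vector problem in the 1-norm in dimension $m$ is NP-hard to approximate within $m^{\Omega(1/\log\log m)}$ (Dinur et al., 2003). We use the following stronger recent result (OpenAI, 2026, Chapter 7, Corollary 15; see also Gao, 2026): *given a binary linear code of length $m$ and a word, it is NP-hard to approximate their Hamming distance within $m^{1/200}$.*

## 3 Scheduling policy design

### 3.1 System model

An instance has $n$ threads, positive rational shares $u_a$ summing to one, and a discount factor $\gamma<1$. Each thread has independent, identically distributed run-times with finite support in the positive integers. We may regard them as drawn in advance. A run of thread $a$ adds its run-time to $x_a$. The *lag* and *cost* of $x$ are
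$$z(x)=x-\Big(\sum_a x_a\Big)u,\qquad c(x)=\|z(x)\|_1 .$$
The wrapped model identifies vectors with equal lags. The function $c$ obeys the triangle inequality, and a run of length $\theta$ changes it by at most $2\theta$.

If $x^{(s)}$ is the state after $s$ decisions from $x$, the cost of a policy is
$$J^\pi(x)=\mathbb E\sum_{s\ge1}\gamma^{s-1}c(x^{(s)}),$$
and $J^*$ denotes its minimum. The system starts at $0$. With $H=1/(1-\gamma)$,
$$\sum_{s\ge1}\gamma^{s-1}=H,\qquad \sum_{s\ge1}s\gamma^{s-1}=H^2,\qquad \sum_{s\ge1}s^2\gamma^{s-1}\le2H^3.$$

Costs grow at most linearly along trajectories. Hence some deterministic stationary policy is optimal at every state among all history-dependent policies, also when the available actions depend on the state (Puterman, 1994, Section 6.10).

### 3.2 Expanding state policy iteration

The *closure* of a policy is the set of states it can reach from $0$. ESPI starts with a default policy $\pi_0$. On the closure $X_t$ of $\pi_t$, the policy $\pi_{t+1}$ takes an action that is best when followed by $\pi_t$. Outside $X_t$ it equals $\pi_0$. The algorithm halts when $\pi_{t+1}=\pi_t$.

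The suggested default is the *greedy* policy $g$, which minimises the expected cost of the next state. The default must be *attractive*: it may raise $c$ at only finitely many states. Glaubius et al. (2009, Lemmas 2 and 3) show that only finitely many states have cost below a given bound, and that an attractive policy reaches finitely many states from any finite set.

## 4 Lattices in the wrapped state model

Let $B\in\mathbb Z^{m\times r}$ have independent columns $B_1,\dots,B_r$, and let $v\in\mathbb Z^m$ lie outside $B\mathbb Z^r$. The closest vector problem asks for
$$D=\min_{\zeta\in\mathbb Z^r}\|B\zeta-v\|_1\ \ge1 .$$
We first pack $\zeta$ into a single integer $q$, which will count the runs of a clock thread. Write $\langle\cdot\rangle$ for distance to the nearest integer.

**Lemma 1:** *In polynomial time one can compute positive integers $A\ge D$, $Q$ and $\omega_1,\dots,\omega_{m+r}$, and rationals $\alpha_1,\dots,\alpha_{m+r}\in[1,2)$, such that*
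$$\Phi(q)=A\,|1-q/Q|+\sum_a\omega_a\langle q\alpha_a\rangle$$
*is at least $D$ for every integer $q$, and at most $2D$ for some integer $q^*\in[0,2Q]$.*

*Proof:* Let $b=\sum_{i,h}|B_{ih}|$ and $R=\|v\|_1\ge D$. A closest vector $B\zeta^*$ has norm at most $2R$, so Cramer's rule gives a computable integer $C\ge\|\zeta^*\|_1$ of polynomial length. Put
$$A=(r\cdot r!+1)b+4Rb,\qquad M=2A(1+C)\,r!,$$
$$p_h=M+h\cdot r!+1\quad(1\le h\le r),\qquad Q=M\prod_h p_h .$$
The $p_h$ are pairwise coprime, because a prime dividing two of them divides $r!$, while $p_h\equiv1\pmod{r!}$. For $i\le m$ and $h\le r$, set $\omega_i=M$, $\omega_{m+h}=A$ and
$$\alpha_i\equiv\sum_h\frac{B_{ih}}{p_h}-\frac{v_i}{MQ},\qquad \alpha_{m+h}\equiv\frac1{p_h}\pmod 1 .$$

Given $q$, let $\zeta_h$ be a residue of $q$ modulo $p_h$ of least absolute value, and define
$$\varepsilon=|1-q/Q|+\sum_h\frac{|\zeta_h|}{p_h},\qquad \rho=\sum_h\frac{M\zeta_h}{p_h}B_h-\frac qQ\,v .$$
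Then $q\alpha_i\equiv\rho_i/M\pmod1$ and $0<p_h-M\le r\cdot r!+1$. It follows that
$$\Phi(q)=A\varepsilon+\sum_i\operatorname{dist}(\rho_i,M\mathbb Z),\qquad \|\rho-(B\zeta-v)\|_1\le A\varepsilon. \tag{1}$$

If $\varepsilon\ge1/(4b)$, then $\Phi(q)\ge R\ge D$. Otherwise $|\rho_i|\le M/4+2R\le M/2$ for all $i$, so
$$\Phi(q)=A\varepsilon+\|\rho\|_1\ge\|B\zeta-v\|_1\ge D.$$

Finally, the Chinese remainder theorem gives $q^*\in[Q,Q+\prod_h p_h)$ with $\zeta=\zeta^*$. For this integer $\varepsilon\le(1+C)/M\le1/(2A)$, and Equation (1) gives $\Phi(q^*)\le D+1\le2D$. ∎

We now arrange that $\Phi$ measures the lag left after repairing an overrun. The horizon will be long enough that the repair itself is cheap, and overruns rare enough that only the first one matters.

**Theorem 1:** *From $B$ and $v$ one can compute in polynomial time a number $K>0$ and a binary-encoded instance with $n=m+r+2$ threads such that*
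$$KD/24\le J^*(0)\le10KD .$$
*One thread has two possible run-times, and all the others are deterministic.*

*Proof:* Put
$$T=A+2\sum_a\omega_a,\qquad S=4nQ,\qquad H=S^2T,\qquad p=\frac1{H^2T}.$$
Let $\Lambda$ be $1/p$ times the product of $Q$ and the denominators of the $\alpha_a$. Set $\gamma=1-1/H$ and $K=p\Lambda H^2=\Lambda/T$. The threads are as follows, with shares proportional to their weights.

1. Thread 0 has weight $w_0=\Lambda A/Q$. Its run is *long*, of length $\Lambda A$, with probability $p$. Otherwise it is *short*, of length 1.
2. Thread $a\in\{1,\dots,m+r\}$ has run-time $\Lambda\omega_a$ and weight $w_a=\Lambda\omega_a\alpha_a$.
3. The *clock* has run-time and weight both equal to $\sum_{a=0}^{m+r}w_a$.

All these numbers have polynomial length. Run-times are at most $\Lambda T$, and the clock's share is $1/2$.

After $q$ clock runs, put $y_a=x_a-qw_a$ for $0\le a\le m+r$, and $Y=\sum_a y_a$. Thread $a$ has lag $y_a-Yu_a$ and the clock has lag $-Y/2$. Therefore
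$$\|y\|_1\le c(x)\le2\|y\|_1. \tag{2}$$
If thread 0 has made one long run and $j$ short runs, and thread $a\ge1$ has made $\nu_a$ runs, then
$$\|y\|_1=\big|j+\Lambda A(1-q/Q)\big|+\Lambda\sum_{a\ge1}\omega_a|\nu_a-q\alpha_a|. \tag{3}$$

*Upper bound:* Run thread 0 until its first long run. Then run the clock $q^*$ times, and run each thread $a\ge1$ a number of times nearest to $q^*\alpha_a$. Run thread 0 forever afterwards. The long run and this repair take at most $S$ steps together. By the triangle inequality, the cost at step $s$ is at most the sum of these contributions:

- Short runs contribute at most $2s$.
- The first long run with an unfinished repair contributes at most $2S\Lambda T$. This has probability at most $Sp$.
- The first long run with a finished repair contributes at most $4\Lambda D$, by Equations (2) and (3). This has probability at most $sp$.
- Each further long run contributes at most $2\Lambda T$. Their expected number is at most $s^2p^2/2$.

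Summing over $s$, and using $p\Lambda\ge1$, gives
$$J^*(0)\le2H^2+2S^2Tp\Lambda H+4p\Lambda DH^2+2p^2\Lambda TH^3\le6K+4KD\le10KD .$$

*Lower bound:* Fix a deterministic policy. Let $\tau\le\infty$ be the first step at which it chooses a thread other than 0 when all earlier runs are short. For $s\le H$ we have $\gamma^{s-1}\ge1/3$ and $(1-p)^{s-1}\ge1/2$.

Suppose $\tau\le H$. With probability at least $1/2$, step $\tau$ is the first run of another thread, and it makes $|y_a|\ge\Lambda$ for some $a\ge1$. The policy then costs at least $\Lambda/6\ge KD/6$.

Suppose $\tau>H$, and let $s\le H$. With probability at least $sp/2$, exactly one of the first $s$ run-times drawn for thread 0 is long. By step $s$ the policy has then executed that long run and no other. Equations (2) and (3) and Lemma 1 give $c(x^{(s)})\ge\Lambda D-s\ge\Lambda D/2$. The policy therefore costs at least
$$\sum_{s=1}^{H}\frac13\cdot\frac{sp}2\cdot\frac{\Lambda D}2\ \ge\ \frac{KD}{24}.\qquad ∎$$

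**Corollary 1:** *Fix $0<\kappa<1/200$. Given a binary-encoded instance, including γ, it is NP-hard to compute a number between $J^*(0)$ and $n^\kappa J^*(0)$. This holds even when only one thread is random and it has two run-times.*

*Proof:* Given a binary linear code of length $m$, take the lattice of integer vectors that reduce to codewords modulo 2. The 1-norm distance from a binary word to this lattice equals its Hamming distance from the code. Distance zero is detected by linear algebra. Otherwise, Theorem 1 determines the distance within a factor $240(2m+2)^\kappa$, which is less than $m^{1/200}$ for large $m$. The result quoted in Section 2.2 applies. ∎

## 5 Policy iteration

### 5.1 Policy improvement with lookahead

Corollary 1 does not settle the quality of ESPI, which may take exponential time. We analyse a strengthened version that remembers every closure, frees all nearby states and optimises over them exactly.

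**Algorithm 1** ESPI$_d$

Set $\pi_0:=g$ and let $X_0$ be its closure. For $t=0,1,2,\dots$:

1. Let $N_t$ contain the states reachable from $X_0\cup\dots\cup X_t$ by at most $d-1$ arbitrary actions.
2. Let $\pi_{t+1}$ be a deterministic stationary policy, optimal at every state among policies that follow $g$ outside $N_t$.
3. Let $X_{t+1}$ be its closure. If $X_{t+1}\subseteq X_0\cup\dots\cup X_t$, return $\pi_{t+1}$.

No deviation of $d$ steps from a state of its closure improves the returned policy. We first bound its cost from above.

**Lemma 2:** *On every instance and for every $t\ge1$,*
$$J^{\pi_t}(0)/J^*(0)\le\min\{2H,\ 1+2H/d+2H\gamma^{d/2}\}.$$

*Proof:* Let $\delta$ be the least expected cost after one run from $0$. By the triangle inequality, $g$ raises the expected cost by at most $\delta$ per step, so $J^g(x)\le Hc(x)+H^2\delta$.

Let $c_s$ be the expected cost after $s$ optimal steps from $0$. The triangle inequality also gives $c_{s-1}+c_s\ge\delta$. Taking the discounted sum yields $H\delta\le2J^*(0)$.

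For $s\le d$, Step 2 allows $s$ optimal steps followed by $g$. Hence
$$J^{\pi_t}(0)\le\sum_{i=1}^{s}\gamma^{i-1}c_i+\gamma^s(Hc_s+H^2\delta).$$
Taking $s=0$ gives the first bound. There are at least $d/2$ integers $s\in[d/2,d]$, so one of them has $\gamma^{s-1}c_s\le2J^*(0)/d$. That choice gives the second. ∎

The bound $2H$ holds already for the default policy. The next theorem shows that fixed lookahead improves this guarantee by at most a constant factor.

**Theorem 2:** *Let $d\ge1$ and $H\ge30d$. There is an instance with $5d+1$ threads, only one of them random, on which $g$ is attractive and ESPI$_d$ halts, under any tie-breaking, with a policy π satisfying*
$$J^\pi(0)\ge\frac{H}{10d}\,J^*(0).$$

The rest of this section proves Theorem 2. One round of the deterministic threads will repair an overrun exactly. Until thread 0 is far ahead, however, the greedy policy abandons a round in which at most $d$ runs have been made. We show that the algorithm never frees enough states to get past this obstacle.

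### 5.2 The instance

Let $m=5d$, let $q$ be a large integer, and put $L=q^2$, $W=dL$ and $p=1/q$. Threads $1,\dots,m$ have run-time $L$ and share $1/(6d)$. Thread 0 has share $1/6$. Its run-time is $W$ (long) with probability $p$ and $1$ (short) otherwise. Asymptotic notation refers to $q\to\infty$ with $d$ and $H$ fixed.

Write a state as $(j,\nu)$, where $j=x_0$ and $\nu_a=x_a/L$ for $a\ge1$. Wrapping identifies $(j,\nu)$ with its translates by multiples of $(W,\mathbf1)$, and we allow negative entries in $\nu$. Put $\xi=j/L$ and $i=\sum_a\nu_a$. In units of $L/(3d)$, which we use from now on, the cost is
$$F(\xi,\nu)=\sum_{a=1}^m(\xi+i-6d\nu_a)^++(di-m\xi)^+\ \ge\ m\xi-di. \tag{4}$$
This follows because the positive lags and the negative lags each account for half of $c$. A run of length $\theta$ changes $F$ by at most $6d\theta/L$.

We need two special cases. If $\nu\ge0$ has $h$ non-zero entries and $0\le\xi+i\le6d$, then
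$$F=(m-h)(\xi+i)+(di-m\xi)^+. \tag{5}$$
If $\nu\in\{0,1\}^m$ and $\xi\ge d$, then
$$F=\max\{(m-i)(\xi+i),\ m\xi-di\}. \tag{6}$$

Let $\mu$ be the mean run-time of thread 0, and put $\eta=\mu/L=o(1)$. For $q>4d$, the number $4d\mu=4d+4d^2q-4d/q$ is not an integer. Let $\phi=\lceil(3d-1)L-4d\mu\rceil$. Then $\xi$ is strictly below $3d-1-4d\eta$ when $j<\phi$, and strictly above it otherwise. For large $q$ we have $\phi>W+L/2$.

The policy $g$ is attractive. When $c$ is large, some lag is at least $L$ and some lag is at most $-W$, and running the latter thread cannot raise $c$. If that thread is deterministic, it lowers $c$ by at least $L/(3d)>2\mu$, so $g$ chooses a deterministic thread and lowers $c$. If it is thread 0, neither it nor a deterministic thread that $g$ prefers to it can raise $c$.

### 5.3 State expansion

Call $(j,\nu)$ *normal* if $0\le j<\phi$ and either $j\ge\phi-W$ or $\nu\ge0$. Its *excess* is $\sum_a\nu_a^+$. A state has at most one normal representative with excess below $m$. Indeed, of two normal representatives, the lower has $\nu\ge0$, so the higher has $\nu\ge\mathbf1$. Let $G_e$ be the set of states with a normal representative of excess at most $e$.

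A run of thread $a\ge1$ preserves normality. It raises the excess, by one, exactly when $\nu_a\ge0$. After a run of thread 0, we restore normality by subtracting $(W,\mathbf1)$ if $j\ge\phi$. This never raises the excess.

Let $Z\subseteq G_0$ consist of the normal pairs with $\nu\in\{-1,0\}^m$. On $Z$, call an action *lazy* if it runs thread 0 when $\nu=0$, and a thread with $\nu_a=-1$ otherwise. The finite set $Z$ is closed under lazy actions. By symmetry, all policies that are lazy throughout $Z$ have the same cost $\hat J$ there.

**Lemma 3:** *For large $q$, the following hold at a normal pair of excess at most $d$.*

1. *If $\nu_b=\min\nu<0\le\nu_a$, running $b$ gives a value of $F$ at least 1 smaller than running $a$.*
2. *If $\nu\ge0$, then $g$ runs thread 0.*
3. *If the pair is in $Z$ and has between 1 and $m-d$ entries equal to $-1$, then $g$ is lazy there.*

*In particular, $g$ never raises the excess on $G_d$.*

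*Proof:* For Part 1, put $\tau=\xi+i+1<4d$. By Equation (4), running any thread $a\ge1$ gives a common value minus $\min\{6d,(\tau-6d\nu_a)^+\}$. When $\nu_a\ge0$, the amount subtracted is at most $\tau^+$. For $b$ we have $\tau-6d\nu_b\ge\tau+6d$, and also $\tau-6d\nu_b\ge1$ because $i\ge m\nu_b$. The amount subtracted for $b$ is therefore at least $\tau^++1$.

For Part 2, Equation (5) applies before and after any run, initially with $h\le i\le d$. Thread 0 raises $F$ by at most $(m-h)\eta$ in expectation. Any other thread raises it by at least $m-h-i-1-\xi$. The second quantity exceeds the first by
$$(3d-1-4d\eta-\xi)+(d-i)+(d-h)(1-\eta)>0 .$$

For Part 3, pass to the representative $(j+W,\nu+\mathbf1)$. It has $d\le i<m$ and $\xi>3d-1-4d\eta$, so Equation (6) applies. A lazy action changes the two terms of the maximum by $m-2i-1-\xi$ and $-d$. Both changes are less than $(m-i)\eta$, whereas thread 0 raises $F$ by at least $(m-i)\eta$ in expectation. Part 1 excludes the other non-lazy actions. ∎

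### 5.4 Policy evaluation

A policy confined to $G_d$ can start a round early but cannot finish it early. We show that it gains nothing from this freedom.

**Lemma 4:** *For large $q$, a deterministic policy that starts at $x\in Z$ with a non-lazy action and never leaves $G_d$ costs more than $\hat J(x)$.*

*Proof:* Let $x=(j,\nu)$ and fix $\xi=j/L$. Let $\nu^{(s)}$ be the count vector after $s$ steps, without wrapping, when every run of thread 0 is short. Define the *frozen cost* of the policy as $\sum_s\gamma^{s-1}F(\xi,\nu^{(s)})$.

At step $s$, the true and frozen values of $F$ differ by at most $6ds/L$ with probability at least $1-sp$. They always differ by at most $12d^2s$. Thus the total costs differ by at most $6dH^2/L+24d^2pH^3=o(1)$. Steps after $L/2$ also contribute $o(1)$. Both estimates are uniform over policies and $x\in Z$.

Let $f(i)$ be the minimum of $F(\xi,\cdot)$ over integer vectors with sum $i$. By convexity, it is attained when the entries differ by at most one, as they do under lazy actions.

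Put $\ell=\phi-j$. Until thread 0 has made $\ell$ short runs, confinement to $G_d$ forces $i\le d$. For the remainder of the first $L/2$ steps it forces $i\le m+d$. If $\ell>L/2$, replace $\ell$ by $\infty$. Otherwise, note that $\xi\ge d$. Up to $o(1)$, the policy's cost is bounded below by its cost in the following finite deterministic problem on pairs $(i,\ell)$.

- *Advancing* raises $i$ by one and pays $f(i+1)$.
- *Waiting* replaces $\ell$ by $(\ell-1)^+$ and pays $f(i)$.
- We require $-m\le i\le i^*+d$, where $i^*=0$ when $\ell>0$ and $i^*=m$ when $\ell=0$.

The *reference plan* advances exactly when $i<i^*$. Its cost is $\hat J(x)+o(1)$. To analyse it, we use
$$f(i+1)\ge f(i)+2\qquad(i^*\le i<i^*+d), \tag{7}$$
$$dh\le f(i^*-h)-f(i^*)\le6dh\qquad(h\ge0). \tag{8}$$
For $i^*=0$, Equation (5) gives an increment of at least $m-2i-1-\xi\ge2$, which proves (7). Equation (8) follows from $f(0)=m\xi$, the inequality in (4), and the bound $6d$ on the effect of one deterministic run. The case $i^*=m$ follows by wrapping, which replaces $\xi$ by $\xi-d\ge0$.

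Now deviate once and then follow the reference plan. Suppose first that we advance at $i\ge i^*$. If $\ell$ is $0$ or $\infty$, we pay $f(i+1)$ forever instead of $f(i)$. Otherwise, we do so for $\ell$ steps, and the next step rejoins the reference trajectory at equal cost. By (7), the loss is at least 2.

Suppose instead that we wait at $i=i^*-h$, where $1\le h\le2m$. Over the next $h+1$ steps we pay $f(i),\dots,f(i^*)$ instead of $f(i+1),\dots,f(i^*),f(i^*)$, and we reach the same state. With $\Delta_s=f(i+s)-f(i^*)$, Equation (8) bounds the loss by
$$\Delta_0-\frac1H\sum_{s=1}^h\gamma^{s-1}\Delta_s\ \ge\ dh\Big(1-\frac{3h}H\Big).$$
Since $H\ge6m$, this is non-negative, and it is at least $1/2$ when $h\le m$.

No single deviation helps, so the reference plan is optimal. At the initial pair, where $\ell>0$ and $-m\le i\le0$, the wrong choice between waiting and advancing loses at least $1/2$. The only other non-lazy action runs a thread with $\nu_a=0$ while $i<0$. This is an advance, but it pays at least $f(i+1)+1$ by Part 1 of Lemma 3. For large $q$, these margins exceed the errors. ∎

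*Proof of Theorem 2:* By Lemma 3, $X_0\subseteq G_0$, and $X_0$ contains $(j,0)$ for all $0\le j<\phi+W$. Hence $N_0$ contains every state of $Z$ with $\nu=0$ or with more than $m-d$ entries equal to $-1$. On the rest of $Z$, $g$ is lazy. Step 2 therefore always allows a policy that is lazy throughout $Z$.

Suppose that $X_0,\dots,X_t\subseteq G_0$. Then $N_t\subseteq G_{d-1}$. Since $g$ does not raise the excess, no allowed policy can leave $G_d$. Lemma 4 and optimality force $\pi_{t+1}$ to be lazy on $Z$, so $X_{t+1}\subseteq Z\subseteq G_0$. By induction, this holds at every iteration. As $Z$ is finite, the algorithm halts with a lazy policy.

If exactly one of the first $s\le L/2$ runs is long, then $j<W+L/2<\phi$. A lazy policy has then run only thread 0, and $F=m\xi\ge md$. Consequently,
$$\hat J(0)\ge md\sum_{s\le L/2}\gamma^{s-1}sp(1-p)^{s-1}=(1-o(1))\,pH^2md .$$

Compare the policy that follows the first long run with one run of each of threads $1,\dots,m$, and otherwise runs thread 0. By Equation (6), the long run and this round pass through the costs $(m-i)(d+i)\le9d^2$ for $0\le i<m$, and end at zero. At a given step, they are in progress with probability at most $mp$. As in Theorem 1, short runs and later long runs add $O(1/L+p^2)=O(p^2)$. Thus
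$$J^*(0)\le9d^2mpH+O(p^2).$$
The ratio is at least $(1-o(1))H/(9d)$, which exceeds $H/(10d)$ for large $q$. ∎

## 6 Discussion

*Termination:* The argument of Glaubius et al. (2009) assumes that successive policies never get worse. The original algorithm can violate this, because it discards improvements outside the current closure. It may switch to an action whose merit depends on an improvement that it is about to discard.

**Theorem 3:** *Let three threads have run-times $2,7,7$ and shares $(2,7,7)/16$. The greedy policy is attractive, but for every $\gamma\in[3/5,1)$ the original ESPI with this default never halts.*

*Proof:* Outside a finite set, some lag is at most $-7$. Running that thread does not raise $c$, so neither does $g$.

Number the threads 0, 1 and 2, and name a state by its run counts $\nu_0\nu_1\nu_2$ modulo $111$. In units of $7/8$, its cost is
$$\max\{2|2\nu_0-\nu_1-\nu_2|,\ |9\nu_1-2\nu_0-7\nu_2|,\ |9\nu_2-2\nu_0-7\nu_1|\}.$$
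The table gives the cost after each action, with the greedy choice in bold. Threads 1 and 2 are symmetric, so we may resolve their ties in favour of thread 1.

| State | 000 | 100 | 200 | 210 | 110 | 010 | 011 | 020 | 021 | 022 |
|---|---|---|---|---|---|---|---|---|---|---|
| Thread 0 | **4** | **8** | 12 | 13 | 11 | 9 | **0** | 16 | 9 | **4** |
| Thread 1 | 9 | 9 | **11** | 18 | 16 | 18 | 11 | 27 | 20 | 13 |
| Thread 2 | 9 | 9 | 11 | **4** | **0** | **4** | 11 | **11** | **8** | 13 |

In each comparison below, the two cost sequences continue identically after the terms shown. The closure of $g$ is $\{000,100,200,210\}$. At $000$, thread 1 gives $(9,4,0)$ instead of $(4,8,11)$. At $100$, it gives $(9,0,4)$ instead of $(8,11,4)$. Both are strict improvements for $\gamma\ge3/5$. Hence $\pi_1$ runs thread 1 at both states, and $X_1=\{000,010,011\}$.

Now evaluate actions followed by $\pi_1$.

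- At $000$, thread 0 gives $(4,9,0)$ instead of $(9,4,0)$, so the action switches back.
- At $010$, thread 0 gives $(9,0)$ instead of $(4,0)$, and thread 1 gives $(18,11,8,4,0)$ instead of $(4,0,9,4,0)$. Both are worse.
- At $011$, threads 1 and 2 give $(11,8,4,0)$ instead of $(0,9,4,0)$, which is worse.

Thus $\pi_2$ agrees with $g$ on $X_1$. It is reset to $g$ everywhere else, including at $100$. Therefore $\pi_2=\pi_0\ne\pi_1$. ∎

*Optimality:* The policy returned in Theorem 2 also passes the original stopping test. It differs from $g$ at finitely many states, so it is attractive, and no single action improves it on its closure. Given this policy as its default, the original ESPI halts at once if ties keep the current action. For $H\ge30$, that test can therefore accept a six-thread policy costing $H/10$ times the optimum.

*Scope:* Corollary 1 concerns estimating the optimal cost, and so applies to any method that reports the cost of its policy. Its instances have exponentially large run-times and horizon. It does not exclude good algorithms for unary input or fixed γ, or good policies supplied without an estimate of their cost.

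## 7 Conclusions and future work

Wrapped state models can encode arbitrary closest vector problems, and their local optima can be far from global. With the greedy default and large $H$, the worst-case ratio of ESPI$_d$ is $\Theta(H)$ for each fixed $d$. To guarantee a factor of 4 on all instances, lookahead $H/40$ is necessary by Theorem 2. For $H\ge3$, lookahead at least $2H\ln H$ is sufficient by Lemma 2.

We leave open the exact ratio for intermediate lookahead, and whether approximation remains hard from state $0$ when every thread is deterministic.
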